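\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Sparse Hausdorff Moment Problem\\ via Lagrange Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a distribution with $k$ atoms in $[0,1]$ from $2k$ noisy moments or, equivalently, of a mixture of $k$ coins from samples of $2k$ tosses each. Gordon, Mazaheri, Rabani and Schulman showed that Prony's method does this with $(1/\wmin)^2(1/\zeta)^{O(k)}$ samples and $k^{2+o(1)}$ further arithmetic operations, where $\wmin$ is the least weight and $\zeta$ is the least distance between atoms.

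We give a short proof of their theorem, for the same algorithm and with the same bounds. The error analysis consists of three applications of Lagrange interpolation and one of the intermediate value theorem. It uses no eigenvector perturbation theory, complex analysis or condition numbers. It also shows that the algorithm's eigenvector computation can be replaced by Euclid's algorithm, which lowers the leading term of the runtime from $k^2\log k$ to $k^2$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Choose one of $k$ coins, the $i$th with probability $w_i$, and toss it $2k$ times. If the coins have biases $\alpha_1,\dots,\alpha_k$, then repeating this experiment yields estimates of the moments
\begin{equation}\label{eq:moments}
\mu_j=\sum_{i=1}^k w_i\alpha_i^j\qquad(0\le j\le 2k).
\end{equation}
The sparse Hausdorff moment problem, or $k$-coin problem, asks for the biases and the weights. It arises as a subproblem in learning topic models~\cite{RSS14,LRSS15} and population histories~\cite{KKMMR18}. The main theorem of Gordon, Mazaheri, Rabani and Schulman~\cite{GMRS20} solves it with a nearly optimal sample size in nearly quadratic time. Our purpose is to prove that theorem more simply.

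\paragraph{The method.}
Prony's method~\cite{Prony} takes a vector $p$ that the empirical Hankel matrix $\tH$ nearly annihilates and reads it as a polynomial. The roots of $p$ estimate the biases, and a linear system then gives the weights.

The analysis in~\cite{GMRS20} follows the \emph{coefficients} of $p$. It bounds the second eigenvalue of the true Hankel matrix $\Hk$, applies the Weyl and Davis--Kahan theorems, passes from coefficients to roots by Rouch\'e's theorem, and finishes with results on the conditioning of Vandermonde systems.

We follow the \emph{values} of $p$ at the true biases. If $\ell_i$ is the Lagrange polynomial that equals $1$ at $\alpha_i$ and $0$ at the other biases, then
\[
w_i\,p(\alpha_i)=\ell_i^\T\Hk p,
\]
so these values are small. Interpolating $p$ from them shows that it changes sign near every $\alpha_i$. The Lagrange polynomials of the estimated biases then give an exact formula for the error in the weights.

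\paragraph{Prior work on the $k$-coin problem.}
The earlier algorithms of~\cite{RSS14,LRSS15,KKMMR18} need more samples or more time than that of~\cite{GMRS20}. Wu and Yang~\cite{WY20} denoise the moments with a semidefinite program, which is also slower. Fan and Li~\cite{FL23} obtain transportation error $\eps$ in $O(k^2)$ operations without assuming separation, using ridge regression, Schur polynomials and a moment--transportation inequality. Their theorem asks for moment accuracy $(\eps/k)^{O(k)}$, whereas the accuracy required in~\cite{GMRS20} is linear in $\eps$ and in $\wmin$.

The closest analysis of Prony's method is by Katz, Diab and Batenkov~\cite{KDB24}, for nodes on the unit circle. They give a short argument from Vandermonde conditioning and Rouch\'e's theorem (their Propositions~1 and~3), and a much longer determinantal one with optimal exponents of the separation. These results treat $k$ and the bounds on the weights as constants and do not count operations.

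\paragraph{Our result.}
Theorem~\ref{thm:main} contains the main theorem of~\cite{GMRS20}, for the algorithm stated there and with its original tolerances. The same proof covers a simpler and slightly faster variant. The stability analysis consists of Lemmas~\ref{lm:values}, \ref{lm:roots} and~\ref{lm:weights}, each proved from first principles.

Three outside results are used, and are stated in Appendix~\ref{app:cited}: Hoeffding's inequality, textbook polynomial arithmetic, and Pan's general-purpose root finder, which~\cite{GMRS20} also calls. The last two serve only to count operations. The eigenproblem algorithm of Pan and Chen~\cite{PC99} is no longer needed.

\paragraph{Related work.}
Most of the ingredients have precedents; the contribution here is a direct route through them. Wu and Yang~\cite{WY20} compare distributions by testing them against interpolating polynomials, and a related choice of test vectors appears in~\cite{GJMRS23}. That the polynomial of a nearly singular vector is small at the true nodes underlies the approximate Prony method of Potts and Tasche~\cite{PT10}. Locating roots through the Lagrange formula is classical~\cite{Smith70,BH73}. The identity~\eqref{eq:weights} for the weight error appears in~\cite[\S3.1.2]{KDB24}, and the rounding of the weights is from~\cite{GMRS20}. Solving Hankel equations by Euclid's algorithm is due to Sugiyama et al.~\cite{SKHN75}. Our implementation of inverse iteration combines ideas of Wiedemann~\cite{Wie86} and Fiduccia~\cite{Fid85}.

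\section{Coin Mixtures and other Definitions}

\begin{definition}[Models and snapshots]
A \emph{$k$-coin model} $(\alpha,w)$ consists of biases $\alpha\in[0,1]^k$ and a probability vector $w\in\R^k$. A \emph{$2k$-snapshot} is the number of heads in $2k$ tosses of one coin drawn according to $w$. The \emph{histogram} $h$ of a sample records the fraction $h_r$ of snapshots equal to $r$.
\end{definition}

We assume $k\ge2$, since the sample mean handles $k=1$. We are given $\zeta,\wmin>0$ such that $|\alpha_i-\alpha_j|\ge\zeta$ for $i\ne j$ and $w_i\ge\wmin$ for all $i$. As $\zeta\le1/(k-1)$,
\[
\xi:=\zeta/2\qquad\text{satisfies}\qquad k\xi\le1 .
\]

We identify a vector $f=(f_0,f_1,\dots)$ with the polynomial $\sum_j f_jx^j$, padding with zeros when needed. Then $\norm f_2\le\norm f_1$, $\norm{fg}_1\le\norm f_1\norm g_1$, and $|f(t)|\le\norm f_1$ for $t\in[0,1]$. For matrices, $\norm\cdot_2$ is the operator norm. As in~\cite{GMRS20}, runtime counts exact arithmetic operations.

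\begin{definition}[Lagrange polynomials]
Put
\[
q(x)=\prod_{j=1}^k(x-\alpha_j),\qquad
\ell_i(x)=\prod_{j\ne i}\frac{x-\alpha_j}{\alpha_i-\alpha_j}=\frac{q(x)}{q'(\alpha_i)(x-\alpha_i)} .
\]
\end{definition}

Each factor $x-\alpha_j$ has $1$-norm at most $2$, so
\begin{equation}\label{eq:norms}
\norm q_1\le2^k,\qquad |q'(\alpha_i)|\ge\zeta^{k-1},\qquad \norm{\ell_i}_1\le\xi^{1-k}.
\end{equation}

\section{A Property of Hankel Matrices}

Let $\Hk=(\mu_{i+j})_{i,j=0}^k$. By~\eqref{eq:moments}, all $f,g\in\R^{k+1}$ satisfy
\begin{equation}\label{eq:form}
f^\T\Hk g=\sum_{i=1}^k w_if(\alpha_i)g(\alpha_i).
\end{equation}
In particular $\Hk$ is positive semidefinite and $\Hk q=0$.

\begin{lemma}\label{lm:values}
Suppose $\norm{\tH-\Hk}_2\le\eta$. Let $p\in\R^{k+1}$ be a unit vector such that the first $k$ entries of $\tH p$ have Euclidean norm at most $4\eta$. Then $|p(\alpha_i)|\le5\eta\,\xi^{1-k}/\wmin$ for every $i$.
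\end{lemma}

\begin{proof}
The last entry of $\ell_i\in\R^{k+1}$ is zero. Hence~\eqref{eq:form} and~\eqref{eq:norms} give
\[
w_i|p(\alpha_i)|=|\ell_i^\T\Hk p|\le|\ell_i^\T\tH p|+\eta\norm{\ell_i}_2\le5\eta\norm{\ell_i}_2\le5\eta\,\xi^{1-k}.\qedhere
\]
\end{proof}

\section{Estimating the Moments}

The empirical moments and the empirical Hankel matrix are
\begin{equation}\label{eq:empirical}
\tilde\mu_j=\sum_{r=j}^{2k}h_r\binom rj\Big/\binom{2k}j\quad(0\le j\le2k),\qquad
\tH=(\tilde\mu_{i+j})_{i,j=0}^k .
\end{equation}
Pascal's rule computes them in $O(k^2)$ operations. Note that $\tilde\mu_0=1$.

\begin{lemma}\label{lm:sample}
Given $s\ge\frac{(k+1)^2}{2\eta^2}\ln\frac{4k}\delta$ independent snapshots, with probability at least $1-\delta$ we have $\norm{\tilde\mu-\mu}_\infty\le\eta/(k+1)$, and therefore $\norm{\tH-\Hk}_2\le\eta$.
\end{lemma}

\begin{proof}
In a snapshot with $r$ heads, $\binom rj/\binom{2k}j$ is the fraction of the $j$-element sets of tosses that are all heads. It lies in $[0,1]$ and has expectation $\mu_j$. Apply Theorem~\ref{thm:Hoeffding} and a union bound over $j=1,\dots,2k$. The operator norm of $\tH-\Hk$ is at most $k+1$ times the largest absolute value of an entry.
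\end{proof}

\section{Identifying the Source}

Fix an accuracy parameter $\gamma\ge1$ and set
\[
\rho=\frac{2^{-\gamma}\xi^k}{6k},\qquad
\tau=\frac{\rho\,\xi^k}4,\qquad
\eta=\frac{\wmin\tau\,\xi^k}5,\qquad
\eps_1=\wmin2^{-\gamma}\Big(\frac\zeta{16}\Big)^{2k}.
\]
The first three will bound the errors in the roots, in the values $p(\alpha_i)$, and in the Hankel matrix, respectively.

Algorithm~\ref{alg} can choose its unit vector $p\in\R^{k+1}$ by either of two rules.
\begin{itemize}
\item[(E)] Take $p$ within Euclidean distance $\eps_1$ of a unit eigenvector for the least eigenvalue of $\tH$.
\item[(K)] Take $p$ orthogonal to the first $k$ rows of $\tH$.
\end{itemize}
Rule (E) gives the algorithm of~\cite{GMRS20}. There $\rho$ is called $\eps_2$, and line~\ref{ln:round} is written in an equivalent form as \textsc{RectifyWeights}. Rule (K) is Prony's classical choice. Only the roots of $p$ are used, so it is enough to compute a nonzero multiple of $p$.

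\begin{algorithm}[ht]
\caption{Prony's method, on input $k,\zeta,\wmin,h,\gamma$}\label{alg}
\begin{algorithmic}[1]
\State Form $\tilde\mu$ and $\tH$ by~\eqref{eq:empirical}.
\State Choose $p$ by rule (E) or rule (K).\label{ln:p}
\State Approximate each root of $p$ to within $\rho$.\label{ln:roots}
\State Let $\tilde\alpha_1,\dots,\tilde\alpha_k$ be the points of $[0,1]$ nearest to these approximations.
\State Solve $\sum_i w'_i\tilde\alpha_i^j=\tilde\mu_j$, $0\le j<k$, for $w'$.\label{ln:solve}
\State Put $w_i^+=\max\{w'_i,0\}$ and $\tilde w=w^+/\norm{w^+}_1$.\label{ln:round}
\State Output $(\tilde\alpha,\tilde w)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $(\alpha,w)$ be a $k$-coin model with separation at least $\zeta$ and weights at least $\wmin$. Let $\gamma\ge1$ and $0<\delta\le1/2$. Run Algorithm~\ref{alg}, with either rule, on the histogram of
\[
s=\Big\lceil\frac{(k+1)^2}{2\eta^2}\ln\frac{4k}\delta\Big\rceil
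\le\wmin^{-2}\cdot2^{2\gamma+O(k)}\cdot\zeta^{-6k}\cdot\log\delta^{-1}
\]
independent $2k$-snapshots. With probability at least $1-\delta$ it outputs a model that, after relabeling, satisfies
\[
\norm{\alpha-\tilde\alpha}_\infty\le2^{-\gamma},\qquad\norm{w-\tilde w}_\infty\le2^{-\gamma}.
\]
The number of arithmetic operations after sampling is
\begin{align*}
&O\big(k^2\log k+k\log^2k\cdot\log(\log\zeta^{-1}+\log\wmin^{-1}+\gamma)\big)&&\text{with rule (E)},\\
&O\big(k^2+k\log^2k\cdot\log(\log\zeta^{-1}+\gamma)\big)&&\text{with rule (K)}.
\end{align*}
\end{theorem}

\begin{proof}
The remaining lemmas are in Section~\ref{sec:analysis}. We work on the event of Lemma~\ref{lm:sample}, which has probability at least $1-\delta$. (Off this event, halt if a step is undefined or the operation budget is exceeded.) Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\tH$. The minimum of $u^\T\Hk u$ over unit vectors is $0$, so $|\lambda_1|\le\eta$.
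\begin{enumerate}
\item \emph{Values.} We claim that $|p(\alpha_i)|\le\tau$ for all $i$. The bound in Lemma~\ref{lm:values} equals $\tau\xi\le\tau/2$, which settles rule (K). Under rule (E) the lemma applies to the eigenvector $v$, because $\norm{\tH v}_2=|\lambda_1|\le\eta$. Since $\eps_1\le24k\,64^{-k}\tau$,
\[
|p(\alpha_i)|\le|v(\alpha_i)|+\norm{p-v}_1\le\tau/2+\sqrt{k+1}\,\eps_1\le\tau .
\]

\item \emph{Biases.} By Lemma~\ref{lm:roots}, $p$ has degree $k$ and has one root within $\rho$ of each $\alpha_i$. Moving a point to the nearest point of $[0,1]$ does not increase its distance from $\alpha_i$. Hence, after relabeling, $\norm{\tilde\alpha-\alpha}_\infty\le2\rho\le2^{-\gamma}$.

\item \emph{Weights.} We have $2\rho\le\xi/2$ and $\norm{\tilde\mu-\mu}_\infty\le\eta\le2^{-k}\rho$. Lemma~\ref{lm:weights} with $\sigma=2\rho$ gives
\[
\norm{\tilde w-w}_\infty\le2(k+1)\rho\,\xi^{-k}=\frac{k+1}{3k}\,2^{-\gamma}\le2^{-\gamma}.
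\]

\item \emph{Cost of all lines but line~\ref{ln:p}.} The roots of $p(2x)$ lie in the unit disk, so Theorem~\ref{thm:Pan} performs line~\ref{ln:roots} with $b=\lceil\log_2(2/\rho)\rceil=O(k(\log\zeta^{-1}+\gamma))$. This costs $O(k\log^4k+k\log^2k\cdot\log(\log\zeta^{-1}+\gamma))$, and $k\log^4k=O(k^2)$. The other lines cost $O(k^2)$, by~\eqref{eq:empirical} and Lemma~\ref{lm:weights}.

\item \emph{Cost of line~\ref{ln:p}.} Rule (K) costs $O(k^2)$ by Lemma~\ref{lm:Euclid}. For rule (E), Lemmas~\ref{lm:values} and~\ref{lm:roots} show that every unit vector $u$ with $\norm{\tH u}_2\le4\eta$ has $|u_k|>2^{-k-1}$. This applies to $v$. It also forces $\lambda_2>4\eta$, since the span of two orthogonal eigenvectors contains a unit vector with $u_k=0$. Lemma~\ref{lm:inverse} with $\eps=\eps_1$ now gives the stated bound, as $\log\eps_1^{-1}=O(k(\log\zeta^{-1}+\log\wmin^{-1}+\gamma))$.\qedhere
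\end{enumerate}
\end{proof}

\section{Consequences for Topic Models}

The reductions of~\cite{RSS14,LRSS15} turn a pure $k$-topic model into at most $k$ instances of the $k$-coin problem, to be solved in Wasserstein distance. Moving first the atoms and then the surplus weight bounds that distance by $\norm{\alpha-\tilde\alpha}_\infty+\norm{w-\tilde w}_1\le(k+1)2^{-\gamma}$. The application in~\cite[\S6]{GMRS20} uses only this bound and the statement of the main theorem, so it holds with either rule.

\section{Analysis}\label{sec:analysis}

\subsection{Computing an approximate kernel vector}

The two lemmas of this subsection concern only the runtime.

\begin{lemma}\label{lm:Euclid}
Given real numbers $a_0,\dots,a_{2n-1}$, one can find in $O(n^2)$ operations a nonzero $p\in\R^{n+1}$ such that $\sum_{i=0}^np_ia_{i+j}=0$ for $0\le j<n$.
\end{lemma}

\begin{proof}
Let $S=\sum_ja_jx^{2n-1-j}$. The sums in question are the coefficients of $x^{2n-1},\dots,x^n$ in $pS$. Run the extended Euclidean algorithm (Theorem~\ref{thm:arith}) on $x^{2n}$ and $S$, and stop at the first remainder $r_i$ of degree less than $n$. Then $t_iS\equiv r_i\pmod{x^{2n}}$ and $0\le\deg t_i=2n-\deg r_{i-1}\le n$. Take $p=t_i$.
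\end{proof}

The next lemma is needed only for rule (E). Its proof, by inverse iteration, is in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lm:inverse}
Let $\tH$ be a real Hankel matrix of order $k+1$ whose two least eigenvalues satisfy $|\lambda_1|\le\eta$ and $\lambda_2\ge4\eta>0$. Suppose a unit eigenvector $v$ for $\lambda_1$ has $|v_k|\ge2^{-k-1}$. Given $\tH$, $\eta$ and $\eps\in(0,1)$, one can compute a nonzero multiple of a unit vector within $\eps$ of $v$ in $O(k^2\log k+k\log k\cdot\log(k+\log\eps^{-1}))$ operations.
\end{lemma}

\subsection{The roots of a polynomial that is small at the biases}

\begin{lemma}\label{lm:roots}
Let $0<\rho<\xi$, and let $p\in\R^{k+1}$ be a unit vector with $|p(\alpha_i)|\le\tau=\rho\,\xi^k/4$ for all $i$. Then $|p_k|>2^{-k-1}$, and $p$ has exactly one root in each interval $(\alpha_i-\rho,\alpha_i+\rho)$.
\end{lemma}

\begin{proof}
The polynomial $p-p_kq$ has degree less than $k$ and agrees with $p$ at the biases, so
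\begin{equation}\label{eq:interp}
p=p_kq+\sum_{j=1}^kp(\alpha_j)\,\ell_j .
\end{equation}
By~\eqref{eq:norms}, $1\le\norm p_1\le2^k|p_k|+k\tau\xi^{1-k}\le2^k|p_k|+\rho/4$. Thus $|p_k|>2^{-k-1}$.

Let $t=\alpha_i\pm\rho$. Every $\alpha_j$ is at distance at least $\rho$ from $t$, so dividing~\eqref{eq:interp} by $q$ gives
\[
\left|\frac{p(t)}{q(t)}-p_k\right|
=\Bigg|\sum_{j=1}^k\frac{p(\alpha_j)}{q'(\alpha_j)(t-\alpha_j)}\Bigg|
\le\frac{k\tau}{\zeta^{k-1}\rho}=k\xi\,2^{-k-1}<|p_k| .
\]
Hence $p/q$ has the sign of $p_k$ at both points $\alpha_i\pm\rho$. Since $q$ has opposite signs at these points, so does $p$. This puts a root of $p$ in each of $k$ disjoint intervals, and $p$ has only $k$ roots.
\end{proof}

\subsection{From the roots to the mixture weights}

\begin{lemma}\label{lm:weights}
Suppose $\tilde\alpha\in[0,1]^k$, $\norm{\tilde\alpha-\alpha}_\infty\le\sigma\le\xi/2$, $\norm{\tilde\mu-\mu}_\infty\le2^{-k}\sigma$ and $\tilde\mu_0=1$. Then lines~\ref{ln:solve} and~\ref{ln:round} compute, in $O(k^2)$ operations, a probability vector $\tilde w$ with $\norm{\tilde w-w}_\infty\le(k+1)\sigma\xi^{-k}$.
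\end{lemma}

\begin{proof}
The points $\tilde\alpha_i$ are at least $\zeta-2\sigma\ge\xi$ apart. Their Lagrange polynomials $\tilde\ell_i$ therefore satisfy $\norm{\tilde\ell_i}_1\le2^{k-1}\xi^{1-k}$ and, by the product rule, $|\tilde\ell_i'|\le(k-1)\xi^{1-k}$ on $[0,1]$.

The solution in line~\ref{ln:solve} is $w'_i=\sum_jw'_j\tilde\ell_i(\tilde\alpha_j)=\tilde\ell_i^\T\tilde\mu$. It takes $O(k^2)$ operations: expand $\prod_j(x-\tilde\alpha_j)$ once, then divide by each linear factor and normalize. Since $\tilde\ell_i^\T\mu=\sum_jw_j\tilde\ell_i(\alpha_j)$ and $w_i=\sum_jw_j\tilde\ell_i(\tilde\alpha_j)$,
\begin{equation}\label{eq:weights}
w'_i-w_i=\tilde\ell_i^\T(\tilde\mu-\mu)+\sum_{j=1}^kw_j\big(\tilde\ell_i(\alpha_j)-\tilde\ell_i(\tilde\alpha_j)\big).
\end{equation}
So $|w'_i-w_i|\le\sigma\xi^{1-k}+(k-1)\sigma\xi^{1-k}\le\Delta$, where $\Delta=\sigma\xi^{-k}$.

As $w_i\ge0$, also $|w_i^+-w_i|\le\Delta$. Together with $\sum_iw'_i=\tilde\mu_0=1$, this gives $1\le\norm{w^+}_1\le1+k\Delta$. Hence $|w_i^+-\tilde w_i|=\tilde w_i(\norm{w^+}_1-1)\le k\Delta$, and $|\tilde w_i-w_i|\le(k+1)\Delta$.
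\end{proof}

\appendix

\section{Deferred Proof}\label{app:deferred}

\begin{proof}[Proof of Lemma~\ref{lm:inverse}]
Let $A=\tH+2\eta I$, $e=(0,\dots,0,1)^\T$ and $N=k+1+\lceil\log_2\eps^{-1}\rceil$. The least eigenvalue of $A$ lies in $[\eta,3\eta]$ and the others are at least $6\eta$. Expanding $e$ in eigenvectors shows that $A^{-N}e$ is a nonzero multiple of $v+z$, where $z\perp v$ and $\norm z_2\le2^{-N}/|v_k|\le\eps$. The angle between $v+z$ and $v$ is at most $\eps$, so it suffices to compute $A^{-N}e$.

Multiplying by a Hankel matrix is a polynomial multiplication, so the vectors $A^je$, $0\le j\le2k+1$, cost $O(k^2\log k)$ in all. Apply Lemma~\ref{lm:Euclid} with $n=k+1$ and $a_j=e^\T A^je$. It returns a nonzero polynomial $m$ of degree at most $k+1$ such that $m(A)e$ is orthogonal to $e,Ae,\dots,A^ke$. By Cayley--Hamilton, $m(A)e$ also lies in the span of these vectors, so $m(A)e=0$.

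Since $A$ is invertible, we may cancel powers of $x$ and rescale so that $m=1-xg(x)$; here $g\ne0$ because $e\neq0$. Let $f=g^N\bmod m$. Then $x^Nf\equiv1\pmod m$, so $f(A)e=A^{-N}e$. Repeated squaring modulo $m$ finds $f$ in $O(k\log k\log N)$ operations, and $f(A)e$ is assembled from the stored vectors in $O(k^2)$ more.
\end{proof}

\section{Cited Theorems}\label{app:cited}

\begin{theorem}[Hoeffding~\cite{Hoe63}]\label{thm:Hoeffding}
The average of $s$ independent $[0,1]$-valued random variables differs from its expectation by more than $\eps$ with probability at most $2\exp(-2s\eps^2)$.
\end{theorem}

\begin{theorem}[Polynomial arithmetic; {\cite[Chapters 3, 8 and 9]{GG13}}]\label{thm:arith}
Real polynomials of degree $O(d)$ can be multiplied, and divided with remainder, in $O(d\log d)$ operations by the fast Fourier transform.

If $\deg r_0<\deg r_{-1}=d$, the extended Euclidean algorithm computes in $O(d^2)$ operations the remainders $r_{i+1}=r_{i-1}\bmod r_i$, through the first zero remainder (of degree $-\infty$), together with polynomials $t_i$ such that $t_ir_0\equiv r_i\pmod{r_{-1}}$ and $\deg t_i=d-\deg r_{i-1}$ for $i\ge0$.
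\end{theorem}

\begin{theorem}[Pan {\cite[Theorem 1.1]{Pan96}}]\label{thm:Pan}
Let $b\ge2$. If a monic polynomial of degree $k$ has all its roots in the unit disk, then they can all be approximated to within $2^{-b}$ in $O(k\log^2k\cdot(\log^2k+\log b))$ arithmetic operations.
\end{theorem}

\end{document}
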